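# Sensitivity of all orders for analytic optimal control problems with one state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study parametric optimal control problems with analytic data and one state constraint of order one or two. Consider a continuous family of strict local solutions with continuous controls and bounded costates, satisfying the linear independence and uniform Legendre–Clebsch conditions. We prove that it is subanalytic in time and parameter, and has a convergent expansion in fractional powers of the perturbation. Nothing is assumed about the structure of the contact set. Already for order one, every Lipschitz continuous convergent Puiseux series occurs. For each order greater than two, the conclusion fails in a strictly convex linear-quadratic problem.

**Keywords:** sensitivity analysis, nonlinear optimal control, higher order state constraints, subanalytic sets, Puiseux series.

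## 1. Introduction

Sensitivity results for state constrained optimal control problems are of two kinds. Those of the first kind assume that the reference trajectory meets the boundary in finitely many arcs and points, in a nondegenerate way. The perturbed solutions are then described by a finite dimensional shooting system (see Malanowski and Maurer, 2001, and Bonnans and Hermant, 2008 and 2009).

Results of the second kind leave the contact set arbitrary. In this generality Malanowski (2011) showed that, for a first order constraint, the hypotheses giving Lipschitz stability also give directional differentiability. His proof rests on polyhedricity and does not extend to higher orders. For second order constraints Lipschitz stability is due to Hermant (2009). Abstract differentiability criteria without polyhedricity can be found in Christof and Wachsmuth (2020). All these results stop at the first derivative of the solution.

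This paper asks what comes after the first derivative when the data are analytic and the constraint is scalar. We start from a stable family of strict local solutions satisfying linear independence and Legendre–Clebsch conditions; the precise assumptions are (A1)–(A5) below. The answer depends on the order $q$ of the constraint.

- For $q\le 2$ the solution, its junction times and its cost have convergent expansions in powers of $s^{1/N}$ for some integer $N$, where $s$ is the size of the perturbation (Theorem 1). Lipschitz stability then implies directional differentiability, with a power bound on the remainder (Corollary 1).
- Even under the hypotheses of Malanowski (2011), the only restriction on the series of a terminal state component is Lipschitz continuity (Theorem 2).
- For every $q\ge3$ a convergent expansion may fail to exist (Theorem 3). It does exist if the reference trajectory has no contact of multiplicity $2q-1$ or more.

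Theorem 1 also shows that there are locally finitely many parameter regions of constant arc structure. Such regions are the object of multiparametric control (see Lamakani and Pistikopoulos, 2026).

Deducing subanalyticity from a bound on the number of arcs is the method of Brunovský (1980). Obtaining such a bound from a Noetherian chain of functions is an idea of Sussmann (1979), who treated bang-bang controls. For geodesics around an analytic obstacle in Euclidean space, where the constraint is of first order, Albrecht and Berg (1991) proved that junctions do not accumulate. The main difficulty here is order two, where the multiplier has atoms and Sussmann's argument does not apply directly. Theorem 3 starts from the chattering phenomenon of Robbins (1980). Chattering concerns the dependence on time, and a moment argument transfers it to the dependence on the parameter.

Section 2 bounds the number of arcs for an abstract system with a unilateral constraint. Section 3 introduces the control problem and reduces it to that system. The expansions are derived in Section 4, and Section 5 contains the counterexample.

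## 2. Linear systems with a unilateral constraint

Let $S$ denote the shift matrix of any size, with ones on the superdiagonal and zeros elsewhere. Fix an integer $r\ge1$ and a constant $K>0$. The following lemma is of the type used in Sussmann (1979). We include a proof.

LEMMA 1 *There is $\delta=\delta(r,K)>0$ with the following property. Let $A=(a_0,\dots,a_{r-1})$ solve $\dot A=(S+B(t))A$ on a compact interval of length at most $\delta$, where $B$ is measurable, lower triangular and $|B|\le K$. Then $a_0$ vanishes identically or has at most $r-1$ zeros.*

*Proof.* Let $\Phi$ be the fundamental matrix equal to the identity at the left endpoint. For small $\delta$ it has a Lipschitz factorization $\Phi=\Phi_-\Phi_+$. Here $\Phi_-$ is lower triangular with positive diagonal entries $d_j$, and $\Phi_+$ is upper triangular with unit diagonal. We have
$$\Phi_-^{-1}(S+B)\Phi_-=\Phi_-^{-1}\dot\Phi_-+\dot\Phi_+\Phi_+^{-1}.$$
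Comparing the strictly upper triangular parts, we find that $(c_0,\dots,c_{r-1})=\Phi_-^{-1}A$ satisfies
$$\dot c_j=(d_{j+1}/d_j)\,c_{j+1}\quad(j<r-1),\qquad \dot c_{r-1}=0 .$$
If $c_0=a_0/d_0$ has $r$ zeros, then each $c_j$ has a zero by Rolle's theorem. Hence $c_{r-1},\dots,c_0$ vanish identically, in this order. ∎

Let $q\in\{1,2\}$, let $J$ be a compact interval and let $y:J\to[0,\infty)$. Put $Y=(y,\dot y,\dots,y^{(2q-1)})$. The components of $\{y>0\}$ will be called *arcs*. Assume:

(B1) $y\in C^1$, $y^{(2q-2)}$ is Lipschitz continuous and $y^{(2q-1)}$ has bounded variation. The function $y$ vanishes at both ends of $J$, and $\dot y=0$ wherever $y=0$. If $q=2$, then $y^{(3)}$ has no downward jumps.

(B2) A Lipschitz function $A=(a_0,\dots,a_{r-1})$ satisfies $\dot A=(S+B)A+E$ a.e. in $J$, where $B$ is as in Lemma 1 and $|E|\le K|Y|$.

(B3) On each arc $y^{(2q-1)}$ is absolutely continuous and $|y^{(2q)}-a_0|\le K|Y|$.

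PROPOSITION 1 *There is $\delta=\delta(r,K)>0$ such that, if* (B1)–(B3) *hold and $|J|\le\delta$, then there are at most $2r-1$ arcs.*

*Proof.* The positive constants $c$ and $C$ below depend only on $r$ and $K$.

*Step 1: short arcs are almost polynomial.* For an arc $I=(\alpha,\alpha+\ell)$ with $\ell\le1$, define on $(0,1)$
$$X(\tau)=\big(\ell^{-2q}y,\ \ell^{1-2q}\dot y,\dots,\ell^{-1}y^{(2q-1)},\ a_0,\ \ell a_1,\dots,\ell^{r-1}a_{r-1}\big)(\alpha+\ell\tau).$$
Then $|Y|\le\ell|X|$. Since $B$ is lower triangular, (B2) and (B3) give $|X'-SX|\le C\ell|X|$. By Gronwall's lemma $\kappa:=|X(0+)|$ is positive and
$$|X(\tau)-e^{\tau S}X(0+)|\le C\ell\kappa .$$

Consider any sequence of arcs, possibly of different systems, with $\ell\to0$. Along a subsequence, $X/\kappa$ converges uniformly to $(P,P',\dots,P^{(2q+r-1)})$, where $P$ is a polynomial such that
$$P\not\equiv0,\qquad P\ge0\ \text{ on }[0,1],\qquad P(0)=P'(0)=P(1)=P'(1)=0. \tag{1}$$
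Thus $\deg P\ge4\ge2q$, and so $P^{(2q)}\not\equiv0$. Arguing by contradiction, we conclude that for small $\delta$ each arc $I$ contains a measurable set $I'$ with
$$|I'|\ge c\ell,\qquad |a_0|\ge c\kappa\ \text{ on }I'. \tag{2}$$
Moreover, $|E|\le C\ell\kappa$ on $I$.

*Step 2: removal of $E$.* Let $\Phi(t,\tau)$ be the evolution matrix of $S+B$. Put $R=0$ on $\{y=0\}$. On each arc put $\omega=\mathbf 1_{I'}/|I'|$ and
$$R(t)=\int_\alpha^t\Phi(t,\tau)E(\tau)\,d\tau-\Big(\int_\alpha^t\omega\,d\tau\Big)\int_I\Phi(t,\tau)E(\tau)\,d\tau .$$
This function vanishes at both ends of $I$, and
$$|R|\le C\ell^2\kappa,\qquad|\dot R|\le C\ell\kappa\qquad\text{on }I. \tag{3}$$
By (2), $\kappa\le\max_J|a_0|/c$ for every arc, so $R$ is Lipschitz continuous on $J$.

The derivative of a Lipschitz function vanishes a.e. on its zero set. Hence $\dot R=0$, $Y=0$ and $E=0$ a.e. on $\{y=0\}$. Therefore $\widetilde A=A-R$ satisfies
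$$\dot{\widetilde A}=(S+B)\widetilde A+\widetilde E,$$
where $\widetilde E(t)=\omega(t)\int_I\Phi(t,\tau)E(\tau)\,d\tau$ on each arc and $\widetilde E=0$ elsewhere.

The term $\widetilde E$ vanishes outside the sets $I'$. On $I'$ we have $|\widetilde E|\le C\ell\kappa$, and for small $\delta$ also $|\widetilde a_0|\ge c\kappa/2$. Thus $|\widetilde E|\le C|\widetilde a_0|$, so $\widetilde E$ can be absorbed in the first column of $B$. If there is an arc, then $\widetilde a_0\not\equiv0$. After decreasing $\delta$, Lemma 1 shows that $\widetilde a_0$ has at most $r-1$ zeros.

*Step 3: counting.* Call an arc *plain* if it contains no zero of $\widetilde a_0$. At most $r-1$ arcs are not plain. By (3), if $P$ is obtained in Step 1 from a sequence of plain arcs, then $P^{(2q)}$ does not change sign on $[0,1]$.

For $q=1$ this is impossible, since $P''\not\equiv0$ and $\int_0^1P''\,d\tau=0$. So there are no plain arcs when $\delta$ is small.

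For $q=2$ the polynomial $P''$ is strictly convex or strictly concave on $[0,1]$. By (1) and Rolle's theorem it has two zeros in $(0,1)$. Concavity would give $P''(0)<0$, contradicting (1). Hence $P''$ is strictly convex, $P''(1)>0$ and $P'''(0)<0<P'''(1)$. For small $\delta$, every plain arc $(\alpha,\alpha')$ therefore satisfies
$$\ddot y(\alpha')>0,\qquad y^{(3)}(\alpha+)<0<y^{(3)}(\alpha'-). \tag{4}$$
Unless $\alpha'$ is the right end of $J$, the first inequality shows that another arc begins at $\alpha'$. By (B1), $y^{(3)}(\alpha'+)>0$, so by (4) that arc is not plain. Thus there are at most $r$ plain arcs. ∎

## 3. Optimal control problem

For $h\in\mathbb R^k$ consider the problem
$$(\mathrm O)_h\qquad\begin{array}{l}\text{minimize }\ \displaystyle\int_0^1g(x(t),u(t),h)\,dt\ \text{ over }u\in L^\infty(0,1;\mathbb R^m)\\[2mm]
\text{subject to }\ \dot x=f(x,u,h),\quad x(0)=0,\quad\varphi(x(t),h)\le0,\end{array}$$
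where $x(t)\in\mathbb R^n$ and $\varphi$ is scalar. Explicit dependence on time can be included by adding a state.

Put $H=g+\langle p,f\rangle$. By an *extremal* we mean a feasible pair $(x,u)$ with continuous $u$, for which there is a finite measure $\mu\ge0$, supported in the contact set $\{t:\varphi(x(t),h)=0\}$, such that
$$p(t)=\int_t^1D_xH\,d\tau+\int_{(t,1]}D_x\varphi\,d\mu,\qquad D_uH=0\qquad\text{on }[0,1). \tag{5}$$
Define $\varphi_0=\varphi$ and $\varphi_{j+1}=D_x\varphi_j\,f$. Assume:

(A1) The functions $g,f,\varphi$ are real analytic on an open set containing the trajectories considered. The constraint has order $q\ge1$: $D_u\varphi_j\equiv0$ for $j<q$. We write $b=D_u\varphi_q$.

(A2) For each $h$ in a closed ball $\mathcal O$ centered at $\widehat h$, an extremal $(x_h,u_h)$ with multipliers $(p_h,\mu_h)$ is given. The map $(t,h)\mapsto(x_h(t),u_h(t))$ is continuous, and the $p_h$ are uniformly bounded.

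(A3) $b\ne0$ at the contact points of the reference extremal $(\widehat x,\widehat u):=(x_{\widehat h},u_{\widehat h})$.

(A4) There is $\gamma>0$ such that $D^2_{uu}H\ge\gamma I$ along all the extremals in (A2).

(A5) Each $u_h$ is a strict local minimizer of $(\mathrm O)_h$ in $L^\infty$, or is isolated in $L^\infty$ among the extremal controls of $(\mathrm O)_h$.

The cost and the contact set of $(x_h,u_h)$ are denoted by $V(h)$ and $M_h$. The ball $\mathcal O$ will be shrunk whenever necessary.

REMARK 1 Conditions (A2), (A4) and (A5) are what stability analysis provides. They follow from linear independence, Legendre–Clebsch and strong second order conditions at the reference solution. For $q=1$ see Malanowski (2007) and Section 4 of Malanowski (2011); for $q=2$ see Hermant (2009). The proofs below do not use coercivity of the second variation.

Let
$$\mathcal M=\{z=(x,u,p,h)\mid D_uH=0,\ D^2_{uu}H>0\}.$$
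This is an analytic manifold with local coordinates $(x,p,h)$, in which $D_pu=-(D^2_{uu}H)^{-1}D_uf^*$. The curves $z_h(t)=(x_h(t),u_h(t),p_h(t),h)$, $0\le t<1$, together with their one-sided limits, lie in a compact set $\mathcal C\subset\mathcal M$. By (A2) and (A3) we may assume that $b\neq0$ on $\mathcal C\cap\{\varphi=0\}$.

In these coordinates define the Poisson bracket $\{\psi,\chi\}=\langle D_x\psi,D_p\chi\rangle-\langle D_p\psi,D_x\chi\rangle$ and the vector fields
$$\mathcal V\psi=\{\psi,H\},\qquad\mathcal W\psi=\{\psi,\varphi\}.$$
Put
$$y_0=-\varphi,\qquad y_{j+1}=\mathcal Vy_j,\qquad\beta=\langle b,(D^2_{uu}H)^{-1}b\rangle .$$
The next lemma is a Hamiltonian form of the classical junction relations (see Jacobson, Lele and Speyer, 1971).

LEMMA 2 *Let* (A1)–(A4) *hold. Then $\mathcal Wy_j=0$ for $j\le2q-2$, and $\mathcal Wy_{2q-1}=(-1)^q\beta$. The differentials of $y_0,\dots,y_{2q-1}$ are independent wherever $b\ne0$. The function $y=y_0(z_h(\cdot))$ is of class $C^1$ on $(0,1)$ and satisfies there*
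$$y^{(j)}=y_j(z_h)\quad(j\le2q-1),\qquad dy^{(2q-1)}=y_{2q}(z_h)\,dt+(-1)^q\beta(z_h)\,d\mu_h . \tag{6}$$

*Proof.* We have $y_j=-\varphi_j$ for $j\le q$. Hence $\{y_i,y_j\}=0$ for $i,j<q$, and the formula for $D_pu$ gives $\{y_{q-1},y_q\}=-\beta$. By the Jacobi identity,
$$\mathcal V\{y_i,y_j\}=\{y_{i+1},y_j\}+\{y_i,y_{j+1}\}.$$
Induction on $i+j$ yields $\{y_i,y_j\}=0$ for $i+j\le2q-2$, and $\{y_i,y_{2q-1-i}\}=(-1)^{q-i}\beta$. Since $\mathcal W\psi=\{y_0,\psi\}$, the first assertion follows. The matrix $(\{y_i,y_j\})_{i,j<2q}$ is nonsingular where $b\ne0$, which gives the second.

By (5), $dz_h=\mathcal V\,dt+\mathcal W\,d\mu_h$ apart from the atoms of $\mu_h$. If $q=1$, there are no atoms in $(0,1)$, because $D_uH=0$ and the continuity of $u_h$ give $\mu_h(\{t\})\,b=0$. If $q\ge2$, the translation $p\mapsto p-\nu D_x\varphi$ changes neither $D_uH$ nor $D^2_{uu}H$. So it is the flow of $\mathcal W$, it is defined for all $\nu$, and it preserves $u$, $b$ and $\beta$. At an atom, $z_h$ moves along this flow by $\nu=\mu_h(\{t\})$.

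The chain rule for functions of bounded variation now gives (6), and hence $y\in C^1$. ∎

In particular, $\widehat y=-\varphi(\widehat x(\cdot),\widehat h)$ is of class $C^{2q-2}$ on $[0,1]$. Our last assumption is void for constraints of order one or two.

(A6) Either $q\le2$, or the functions $\widehat y,\dot{\widehat y},\dots,\widehat y^{(2q-2)}$ have no common zero in $[0,1]$.

On the set $\{b\ne0\}$ define
$$\lambda=(-1)^{q+1}y_{2q}/\beta,\qquad\mathcal V_0=\mathcal V+\lambda\mathcal W .$$
On an open interval disjoint from $M_h$ we have $\dot z_h=\mathcal V(z_h)$. On an open interval contained in $M_h$, (6) gives
$$d\mu_h=\lambda(z_h)\,dt,\qquad\dot z_h=\mathcal V_0(z_h). \tag{7}$$

PROPOSITION 2 *If* (A1)–(A4) *and* (A6) *hold, then the number of connected components of $M_h$ is bounded for $h$ near $\widehat h$.*

*Proof.* Suppose first that the second alternative in (A6) holds. By (6) the functions $y=y_0(z_h)$ are bounded in $W^{2q-1,\infty}$, so they converge to $\widehat y$ in $C^{2q-2}$ as $h\to\widehat h$. Hence there is $\delta>0$ such that, for $h$ near $\widehat h$ and on every interval of length $\delta$, one of $y,\dots,y^{(2q-2)}$ has no zero. By Rolle's theorem $y$ has at most $2q-2$ zeros in such an interval.

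Now let $q\le2$. Put $\mathcal C_0=\mathcal C\cap\{y_0=y_1=0\}$. At a contact time $t\in(0,1)$ we have $z_h(t\pm)\in\mathcal C_0$.

On a neighborhood $\mathcal U\subset\{b\ne0\}$ of $\mathcal C_0$ there is an analytic projection $\Pi$ onto $\{y_{2q-1}=0\}$ along the orbits of $\mathcal W$. For $q=1$ this holds because that hypersurface contains $\mathcal C_0$ and is transversal to $\mathcal W$. For $q=2$ we can take $\mathcal U=\{b\ne0\}$, because $y_3$ is affine along each orbit, with slope $\beta>0$.

Put $Y=(y_0,\dots,y_{2q-1})$ and $\Sigma=\{z\in\mathcal U\mid Y=0\}$. By Lemma 2, $\Sigma$ is a submanifold, $\mathcal V_0$ is tangent to it, and an analytic function vanishing on $\Sigma$ is locally $O(|Y|)$. Define
$$a_j=(\mathcal V_0^{\,j}y_{2q})\circ\Pi,\qquad j\ge0 .$$
Then $\mathcal Wa_j=0$. On $\Sigma$ we have $a_0=y_{2q}$ and $\mathcal Va_j=\mathcal V_0a_j=a_{j+1}$. Fix a compact neighborhood $\mathcal C_1\subset\mathcal U$ of $\mathcal C_0$. On $\mathcal C_1$,
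$$|y_{2q}-a_0|\le K|Y|,\qquad|\mathcal Va_j-a_{j+1}|\le K_j|Y| . \tag{8}$$

The ring of analytic germs at a point of $\Sigma$ is Noetherian. So for some $r$, near that point and on $\Sigma$, the function $a_r$ is a combination of $a_0,\dots,a_{r-1}$ with analytic coefficients. Applying $\mathcal V_0$, we see that the same holds for every larger $r$. By compactness there are $r$ and $K$ such that
$$|a_r|\le K(|A|+|Y|)\quad\text{on }\mathcal C_1,\qquad A=(a_0,\dots,a_{r-1}). \tag{9}$$
Near points with $Y\ne0$ this inequality is trivial. Since $h$ is a coordinate on $\mathcal M$, the constants do not depend on $h$.

Let $J\subset(0,1)$ be a compact interval with endpoints in $M_h$ and $|J|\le\delta$. Each component of $J\setminus M_h$ carries an integral curve of $\mathcal V$ starting in $\mathcal C_0$. So for small $\delta$, $z_h$ stays in $\mathcal C_1$ on $J$. Since $\mathcal Wa_j=0$, the function $a_j(z_h)$ is Lipschitz continuous on $J$, with derivative $\mathcal Va_j(z_h)$.

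By Lemma 2, (8) and (9), conditions (B1)–(B3) hold, with a matrix $B$ that vanishes outside its last row. After decreasing $\delta$, Proposition 1 shows that $J\setminus M_h$ has at most $2r-1$ components. Dividing $[0,1]$ into intervals of length at most $\delta$, we obtain a uniform bound on the number of components of $[0,1]\setminus M_h$, and hence of $M_h$. ∎

## 4. Expansions of the solutions

By *subanalytic* we mean globally subanalytic. We use the following facts (see van den Dries and Miller, 1996, and van den Dries, 1998).

(S1) Semialgebraic sets are subanalytic. So is the restriction of an analytic map to a compact subanalytic subset of its domain. So is any set defined from subanalytic sets by Boolean operations and quantifiers over real variables.

(S2) A subanalytic equivalence relation has a subanalytic set of representatives.

(S3) Finitely many subanalytic sets admit a compatible cylindrical decomposition into finitely many connected analytic cells. In particular, a countable subanalytic set is finite. If a subanalytic set has finite fibers over $\mathcal O$, then over each cell of a finite partition of $\mathcal O$ it is a finite disjoint union of graphs of analytic maps.

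(S4) A bounded subanalytic function of one variable is given, for small $s>0$, by a convergent power series in $s^{1/N}$ for some integer $N\ge1$ (a *Puiseux series*).

LEMMA 3 *Let* (A1)–(A4) *and* (A6) *hold. There is a subanalytic set $\Theta$ of vectors $\theta=(h,\dots)$, each of which determines an extremal $(x^\theta,u^\theta)$ of $(\mathrm O)_h$, with the following properties. The map $(t,\theta)\mapsto(x^\theta(t),u^\theta(t))$ is continuous and subanalytic, the cost $F(\theta)$ is subanalytic, and every $(x_h,u_h)$, $h\in\mathcal O$, occurs in this family.*

*Proof.* Intersecting $\mathcal M$ with finite unions of small closed balls, we obtain compact subanalytic sets
$$\mathcal C\subset\mathcal C'\subset\mathcal M,\qquad\mathcal C\cap\{y_0=0\}\subset\mathcal C''\subset\mathcal M\cap\{b\ne0\}.$$
Choose $\delta>0$ such that the flows of $\mathcal V$ from $\mathcal C'$ and of $\mathcal V_0$ from $\mathcal C''$ exist for times in $[-2\delta,2\delta]$. These flows and the integrals of $g$ along them are analytic in time and initial point. By (S1) they are subanalytic for times in $[0,\delta]$.

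Fix an integer $L$. A vector $\theta$ consists of $h\in\mathcal O$, times $0=t_0<\dots<t_L=1$ with $t_i-t_{i-1}\le\delta$, and, for $1\le i\le L$, a point $z^i$ with parameter component $h$, a mass $\nu_i\ge0$ and a label, *free* or *boundary*. We require the following.

1. On a free piece $[t_{i-1},t_i]$, we have $z^i\in\mathcal C'$, and the integral curve of $\mathcal V$ starting from $z^i$ at time $t_{i-1}$ satisfies $y_0\ge0$.
2. On a boundary piece, we have $z^i\in\mathcal C''$, and the corresponding integral curve of $\mathcal V_0$ satisfies $y_0=0$ and $\lambda\ge0$.
3. The concatenated $x$ and $u$ are continuous, and $x(0)=0$. For $1\le i\le L$ we have $\nu_i\varphi(x(t_i),h)=0$ and $p(t_i+)=p(t_i-)-\nu_iD_x\varphi$, where $p(1+):=0$.

By (S1) these conditions define a subanalytic set $\Theta$. Each $\theta\in\Theta$ gives an extremal, whose measure has the atoms $\nu_i$ and the density $\lambda$ on the boundary pieces. The continuity and subanalyticity assertions follow from the construction. By Proposition 2 and (7), every $(x_h,u_h)$ occurs if $L$ is large enough, since additional division points can be inserted. ∎

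LEMMA 4 *If* (A1)–(A6) *hold, then there is a subanalytic map $h\mapsto\theta(h)=(h,\dots)\in\Theta$ such that $u_h=u^{\theta(h)}$ for all $h\in\mathcal O$.*

*Proof.* The function $\operatorname{dist}(\theta,\theta')=\|u^\theta-u^{\theta'}\|_\infty$ is subanalytic. By (S2) we may assume that distinct elements of $\Theta$ with the same $h$ have distinct controls.

Let $\Theta_*$ be the set of $\theta$ for which there is $\rho>0$ such that $F(\theta')>F(\theta)$ whenever $\theta'$ has the same $h$ and $0<\operatorname{dist}(\theta,\theta')<\rho$. This set is subanalytic. By (A5) it contains the representative of every $u_h$.

For fixed $h$ and $\rho$, the controls with this property are at mutual distance at least $\rho$. Since $C([0,1];\mathbb R^m)$ is separable, the fibers of $\Theta_*$ are countable, hence finite.

By (S3), over each cell $D$ of a finite partition of $\mathcal O$, the set $\Theta_*$ consists of finitely many disjoint graphs of continuous subanalytic maps $\theta_j$. The sets $\{h\in D\mid u_h=u^{\theta_j(h)}\}$ are disjoint, cover $D$, and are closed in $D$ by (A2). As $D$ is connected, one of them equals $D$. ∎

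We can now state the principal result.

THEOREM 1 *Let* (A1)–(A5) *hold and let $q\le2$, or more generally let* (A6) *hold. Then, for a sufficiently small ball $\mathcal O$:*

(i) *The maps $(t,h)\mapsto(x_h(t),u_h(t))$ and $h\mapsto V(h)$ are subanalytic. The ball $\mathcal O$ splits into finitely many analytic cells. On each of them $V$ is analytic, and $M_h$ consists of a fixed number of points and intervals, whose endpoints are analytic in $h$.*

(ii) *Let $h(s)$ be an analytic curve with $h(0)=\widehat h$. There are integers $N,L\ge1$, functions $t_0(\sigma),\dots,t_L(\sigma)$ analytic near $0$, and functions $(X_i,U_i)(t,\sigma)$ analytic near $[t_{i-1}(0),t_i(0)]\times\{0\}$, such that for small $s>0$ and $\sigma=s^{1/N}$ we have $0=t_0(\sigma)<\dots<t_L(\sigma)=1$ and*
$$(x_{h(s)}(t),u_{h(s)}(t))=(X_i,U_i)(t,\sigma)\qquad\text{for }t_{i-1}(\sigma)\le t\le t_i(\sigma). \tag{10}$$
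*Moreover, $V(h(s))$ and, for each fixed $t$, $x_{h(s)}(t)$ and $u_{h(s)}(t)$ are convergent Puiseux series.*

*Proof.* Assertion (i) follows from Lemmas 3 and 4, with (S3) applied to the graph of $V$ and to $\{(h,t)\mid t\in M_h\}$.

For small $s>0$ the labels of $\theta(h(s))$ are constant. Its components $t_i$ and $z^i$ are bounded, so by (S4) they are analytic in $\sigma=s^{1/N}$ for a common $N$. The points $z^i(0)$ belong to $\mathcal C'$ or $\mathcal C''$, according to the label. Composing with the analytic flows gives (10). The last assertion follows from (i) and (S4). ∎

Under these assumptions, the step from stability to differentiability requires no polyhedricity.

COROLLARY 1 *Let* (A1)–(A6) *hold and let $h\mapsto u_h$ be Lipschitz continuous into $L^2$. For each $d\in\mathbb R^k$ there are a piecewise analytic function $v_d$ and an integer $N$ such that*
$$\|u_{\widehat h+sd}-\widehat u-sv_d\|_1=O\big(s^{1+1/(2N)}\big)\qquad\text{as }s\downarrow0 .$$
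*Let $\xi_d$ be the solution of the linearized state equation corresponding to $(v_d,d)$. There are $C,\eta>0$ such that*
$$\|x_{\widehat h+d}-\widehat x-\xi_d\|_\infty\le C|d|^{1+\eta}\qquad\text{for all small }d .$$

*Proof.* Apply (10) with $h(s)=\widehat h+sd$. On each nondegenerate interval $[t_{i-1}(0),t_i(0)]$ write $U_i=\sum_jU_{ij}(t)\sigma^j$. The Lipschitz bound forces $U_{i0}=\widehat u$ and $U_{ij}=0$ for $0<j<N$. Put $v_d=U_{iN}$ there. The remainder is $O(s\sigma)$ outside a set of measure $O(\sigma)$. On that set its $L^1$ norm is $O(s\sigma^{1/2})$ by the Cauchy–Schwarz inequality. This proves the first estimate.

By Gronwall's lemma $(x_{\widehat h+sd}-\widehat x)/s\to\xi_d$ uniformly in $t$. The convergence is also uniform for $|d|=1$, because the quotients are uniformly Lipschitz in $d$. Hence the subanalytic function
$$s\mapsto\sup_{|d|=1}\|(x_{\widehat h+sd}-\widehat x)/s-\xi_d\|_\infty$$
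tends to zero. By (S4) it is $O(s^\eta)$ for some $\eta>0$. ∎

In the situation of Corollary 1, each component of $x_{\widehat h+sd}(1)$ is a convergent series
$$c_0+\sum_{j\ge N}c_js^{j/N}. \tag{11}$$
Nothing more can be said in general.

THEOREM 2 *Every real convergent series* (11) *equals, for small $s\ge0$, a component of $x_s(1)$ in a problem with $k=q=1$ and $\widehat h=0$ that satisfies* (A1)–(A5) *and the assumptions of Theorem 3 in Malanowski* (2011).

*Proof.* Minimize $\frac12\int_0^1u^2dt$ subject to
$$\dot x_1=u,\qquad\dot x_2=1,\qquad x(0)=0,\qquad h+x_1-(1-x_2)^{N+1}\le0 .$$
This problem is strictly convex in $u$. For $h\le0$ its solution is $u=0$, with zero multipliers. For small $h=s>0$ define a small $\ell>0$ by $s=(N+1)\ell^N-N\ell^{N+1}$, and put
$$u_s(t)=-(N+1)\min\{\ell,1-t\}^N .$$
Then $s+x_1$ equals the convex function $(1-t)^{N+1}$ on $[1-\ell,1]$, and follows its tangent before that. Conditions (5) hold with $d\mu=N(N+1)(1-t)^{N-1}dt$ on $[1-\ell,1]$. So $u_s$ is the solution.

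Its moments are
$$m_j(s):=-\int_0^1(1-t)^ju_s\,dt=\frac{N+1}{j+1}\Big(\ell^N-\frac N{N+j+1}\,\ell^{N+j+1}\Big).$$
Modulo $\ell^{2N}$, the functions $m_0,\dots,m_{N-1}$ have the same linear span as $\ell^N,\dots,\ell^{2N-1}$. The change of variable $\sigma=s^{1/N}=\ell(N+1-N\ell)^{1/N}$ is analytic and invertible near $0$. Hence
$$m_j=\sum_{i=0}^{N-1}G_{ji}(s)\,\sigma^{N+i},\qquad0\le j<N,$$
where the matrix $G$ is analytic in $s$ and $G(0)$ is invertible.

The series (11), less $c_0$, is a combination of $\sigma^N,\dots,\sigma^{2N-1}$ with coefficients analytic in $s$. So it equals $\sum_{j<N}e_j(s)m_j(s)$ with analytic $e_j$. Add the state
$$\dot x_3=c_0-\sum_{j<N}e_j(h)(1-x_2)^ju,\qquad x_3(0)=0 .$$
It does not affect the solution, and $x_3(1)$ is the series (11). We have $b=1$, $D^2_{uu}H=1$ and $\varphi(0,0)<0$. At $h=0$ the second variation in a direction $v$ equals $\|v\|_2^2$. Thus all the required assumptions hold. ∎

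## 5. State constraints of order three and higher

Fix $q\ge3$ and consider
$$(\mathrm R)_T\qquad\begin{array}{l}\text{minimize }\ \displaystyle\int_0^T\big(\tfrac12u^2+y\big)\,dt\ \text{ over }u\in L^2\\[2mm]
\text{subject to }\ y^{(q)}=u,\quad y\ge0,\quad y(0)=1,\quad\dot y(0)=\dots=y^{(q-1)}(0)=0 .\end{array}$$
This problem is strictly convex, and $u=0$ is strictly feasible. Its unique solution is characterized by feasibility and by the existence of a measure $\mu\ge0$, supported in $\{y=0\}$, with
$$u(t)=\int_{[t,T]}\frac{(\tau-t)^{q-1}}{(q-1)!}\,\big(d\mu(\tau)-d\tau\big). \tag{12}$$

LEMMA 5 *There is $T^*>0$ such that the support of $\mu$ is finite for $T<T^*$ and infinite for $T=T^*$.*

*Proof.* We first show, by a standard energy argument, that for large $T$ the solution vanishes on a terminal interval. Put $e(t)=\int_t^T(\frac12u^2+y)\,d\tau$. Comparison with a fixed feasible function of compact support bounds $e(0)$ independently of $T$.

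Let $t+\rho\le T$ and $d=e(t)-e(t+\rho)$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ before $t$ and to $0$ after $t+\rho$, with $|\chi^{(j)}|\le C\rho^{-j}$. The function $\chi y$ is feasible. On $(t,t+\rho)$ we have the interpolation inequalities
$$\rho^{2j-2q}\int|y^{(j)}|^2\le C\int u^2+C\rho^{-2q-1}\Big(\int y\Big)^2,\qquad0\le j\le q .$$
Comparing the costs of $y$ and $\chi y$ gives $e(t)\le C(d+\rho^{-2q-1}d^2)$.

Choose $\rho=e(t)^{1/(2q+1)}$. Since $d\le e(t)$, we get $e(t+\rho)\le(1-\frac1{2C})e(t)$. When this step is iterated from $t=0$, the lengths $\rho$ decrease geometrically, and their sum is bounded independently of $T$. So for large $T$ the function $e$, and with it $y$, vanishes on a terminal interval. Let $y^\infty$ be the extension of such a solution by zero.

Call $(y,\dots,y^{(q-1)})$ the *jet* of $y$, and let $T^*$ be the first time at which the jet of $y^\infty$ vanishes. Suppose the jet of the solution of some $(\mathrm R)_T$ vanishes at a time in $[0,T]$. Since the integrand is nonnegative, the solution stays zero afterwards, and its extension by zero is optimal for all larger horizons. It therefore coincides with $y^\infty$, and $T\ge T^*$.

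Thus for $T<T^*$ the jet never vanishes. By Rolle's theorem the zeros of $y$ cannot accumulate, so the support of $\mu$ is finite.

For large $T$ we have $u=0$ on $(T^*,T]$, so (12) gives $d\mu=d\tau$ there. Hence the restrictions of $y^\infty$ and $\mu$ to $[0,T^*]$ satisfy (12) with the horizon $T^*$, and they solve $(\mathrm R)_{T^*}$.

Suppose that this restricted measure has finite support. Let $\alpha$ be its last atom before $T^*$, or $\alpha=0$ if there is none. Put $\nu=\mu(\{T^*\})$ and $\rho=T^*-t$. On $[\alpha,T^*]$,
$$y=(-1)^q\Big(\frac{\nu\rho^{2q-1}}{(2q-1)!}-\frac{\rho^{2q}}{(2q)!}\Big).$$
For $\rho>0$ and $j\le2$, the derivative $y^{(j)}$ can vanish only at $\rho=(2q-j)\nu$. So no two of $y,\dot y,\ddot y$ vanish at $\alpha$. But $y(\alpha)=\dot y(\alpha)=0$ if $\alpha>0$, and $\dot y(0)=\ddot y(0)=0$ because $q\ge3$. This contradiction completes the proof. ∎

THEOREM 3 *For every $q\ge3$ there is a strictly convex linear-quadratic problem with time-dependent analytic coefficients, with $k=1$ and $\widehat h=0$, having the following properties. It satisfies* (A1)–(A5)*, and $h\mapsto u_h$ is Lipschitz continuous into $L^2$. One component of $x_s(1)$ fails to be analytic at each point of a sequence $s_l\downarrow0$. In particular, it is not given by a convergent Puiseux series.*

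*Proof.* Rescaling time to $[0,1]$ turns the cost of $(\mathrm R)_T$, up to a positive factor, into $\int_0^1(\frac12u^2+cy)\,dt$ with $c=T^{2q}$. Put $c=(T^*)^{2q}-h$.

The solution $u_h$ is the projection in $L^2$ of $-c(1-t)^q/q!$ onto a fixed closed convex set, so it is Lipschitz continuous in $h$. It satisfies (12) with $T=1$ and with $c\,d\tau$ in place of $d\tau$. Multiplying that identity by $u_h$ and integrating gives
$$\mu_h([0,1])=c-c\int_0^1y\,dt-\int_0^1u_h^2\,dt\le c .$$
Hence the costates are bounded and the controls are uniformly Lipschitz in $t$. Conditions (A1)–(A5) follow. By Lemma 5, the support of $\mu_s$ is finite for small $s>0$ and infinite for $s=0$.

By (12),
$$\int_0^1t^ju_s\,dt=\frac{j!}{(j+q)!}\Big(m_j(s)-\frac c{j+q+1}\Big),\qquad m_j(s):=\int t^{j+q}\,d\mu_s .$$
In particular, the $m_j$ are continuous. Since $0\notin\operatorname{supp}\mu_s$, the Gram determinant
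$$\Delta_n(s)=\det\big(m_{i+j}(s)\big)_{0\le i,j\le n}$$
vanishes exactly when the support of $\mu_s$ has at most $n$ points.

Suppose that all the $m_j$ are analytic on a small interval $(0,\varepsilon)$. Each point of that interval is a zero of some $\Delta_n$. So one $\Delta_n$ has uncountably many zeros and vanishes identically. By continuity $\Delta_n(0)=0$, which is false. Hence there is a sequence $s_l\downarrow0$ such that at each $s_l$ one of the functions $\int_0^1t^ju_s\,dt$ is not analytic.

Let $\mathcal B$ be the Banach space of real power series $w(t)=\sum w_jt^j$ with $\sum2^j|w_j|<\infty$. For large $n$, let $\mathcal B_{l,n}$ consist of those $w$ for which $s\mapsto\int_0^1wu_s\,dt$ extends holomorphically from $(s_l-1/n,s_l+1/n)$ to the disc $|s-s_l|<1/n$, with modulus at most $n$.

The set $\mathcal B_{l,n}$ is convex and symmetric, and it is closed by Montel's theorem. Its interior is empty, since otherwise it would contain a nonzero multiple of every monomial. By Baire's theorem some $w\in\mathcal B$ belongs to none of these sets.

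Add the state $\dot\zeta=w(t)u$, $\zeta(0)=0$. It does not affect the solution or the assumptions, and $\zeta(1)$ is not analytic at any $s_l$. ∎

If the term $h_2w(t)u$ is added to the integrand, then $\partial V/\partial h_2(s,0)=\int_0^1wu_s\,dt$. So for every $q\ge3$ the optimal value can also fail to be subanalytic. Thus (A1)–(A5) guarantee the conclusions of Theorem 1 precisely for the orders one and two.

Theorem 3 excludes convergent expansions, and we make no claim about asymptotic ones. Problems with several state constraints are not covered here, since Proposition 1 uses a single chain of functions $a_j$.
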